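# A Sharp Penalty Threshold for the Breakdown of SCAD Selection in Single-Index Quantile Regression with Fixed Local Fits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variables in single-index quantile regression can be selected by adding a SCAD penalty to the average local linear loss, with the local fits held at a pilot estimate and no constraint on the length of the index vector. We determine how far the consistency of this procedure can be made uniform in the coefficients. We assume a smooth model, sub-Gaussian covariates, an index density bounded below, an accurate pilot, a bandwidth $h\asymp n^{-1/5}$, and $2\le p\le n^\gamma$ covariates with $\gamma<3/5$. Up to constant factors, the critical penalty is
$$\lambda^*=h^{1-1/(2^p-1)}\big/\sqrt{1+(p-\log_2\log n)_+}.$$
Below it, the difference convex algorithm is uniformly consistent for the direction. Above it, there is a coefficient vector, depending on $n$, for which, with probability tending to one, every stationary point is zero or asymptotically orthogonal to the truth. For fixed $p$ and $h\le\lambda\le c\lambda^*$, the worst-case error has exact order $\lambda(\lambda/h)^{2^{p-1}-2}$. One linear constraint removes both effects.

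**Keywords:** Single-index model, quantile regression, SCAD, uniform consistency, lower bound.

**AMS Subject Classification:** 62G05, 62G20.

## §1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates act on different parts of the distribution of a response. With several covariates, a single index keeps the nonparametric part of the problem one-dimensional. The single-index quantile regression (SIQR) model is
$$Y=m_0(X^{\mathsf T}\beta_0)+\epsilon,\qquad Q_\tau(\epsilon|X)=0,\tag{1.1}$$
where $Q_\tau$ is the conditional $\tau$-quantile, $m_0$ is unknown, and $\beta_0\in R^p$ is a unit vector with positive first entry. Wu, Yu and Yu (2010) and Kong and Xia (2012) estimated $\beta_0$ from an average of local linear losses, following the minimum average variance method of Xia et al. (2002).

Penalizing such an average gives a method of variable selection, as in Wang and Yin (2008) for the conditional mean. For (1.1), Lu, Li and Hu (2015) hold the local fits at the unpenalized estimate and add the SCAD penalty of Fan and Li (2001). For fixed $p$ and $\beta_0$, they state that a root-$n$ consistent local minimizer exists whenever the penalty level $\lambda$ tends to zero. They state the oracle property when also $\sqrt n\lambda\to\infty$. Zhang, Lian and Yu (2020) later treated high-dimensional SIQR by a different, spline-based method.

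A result for fixed $\beta_0$ does not describe what happens when some coefficients are small. For ordinary SCAD regression the cost of small coefficients is known. In the Gaussian orthogonal model, Pötscher and Leeb (2009) showed that SCAD is uniformly consistent for every $\lambda\to0$, at the rate $\lambda+n^{-1/2}$. Under restricted strong convexity, Loh and Wainwright (2015) bounded the error of all stationary points by a multiple of $\lambda\sqrt k$, where $k$ is the number of nonzero coefficients. One might therefore expect the result of Lu, Li and Hu to extend to a uniform bound of order $\lambda\sqrt p$.

We show that it does not, and find the exact order of the largest penalty that permits uniform consistency. The results assume Assumptions A1–A4 of the Appendix, an accurate pilot, $h\asymp n^{-1/5}$, and $p\le n^\gamma$ with $\gamma<3/5$. The obstruction is a cascade. Deleting one small coefficient shrinks the whole vector, which brings a larger coefficient under the threshold, and so on. For fixed $p$, coefficients tending to zero can in this way delete a coefficient tending to one.

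The cascade comes from the flatness of the average loss along the pilot direction. That degeneracy is known: Kong and Xia (2008, Section 6) add a quadratic term in this direction in their analysis of the unpenalized estimator. To our knowledge, the cascade and the matching bounds are new.

Section 2 describes the shape of the average loss. Section 3 gives the lower bounds and shows that the algorithm of Lu, Li and Hu attains them. Section 4 works out an example. The assumptions and proofs are in the Appendix.

## §2. The Average Loss with Fixed Local Fits

Let $(X_i,y_i)$, $i=1,\ldots,n$, be independent observations from (1.1). Put $X_{ij}=X_i-X_j$ and $\rho_\tau(t)=t\{\tau-I(t<0)\}$. Given a unit pilot vector $\theta$, define
$$W_{ij}=\frac{K(X_{ij}^{\mathsf T}\theta/h)}{\sum_lK(X_{lj}^{\mathsf T}\theta/h)},\qquad(\widetilde a_j,\widetilde b_j)\in\arg\min_{a_j,b_j}\sum_i\rho_\tau(y_i-a_j-b_jX_{ij}^{\mathsf T}\theta)W_{ij}.$$
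The average loss is the convex function
$$\Phi_n(\beta)=\frac1n\sum_{j=1}^n\sum_{i=1}^n\rho_\tau(y_i-\widetilde a_j-\widetilde b_jX_{ij}^{\mathsf T}\beta)W_{ij},\qquad\beta\in R^p.\tag{2.1}$$

Throughout, the kernel $K$ is symmetric, Lipschitz, positive on $(-1,1)$ and zero elsewhere. We fix $L\ge1$ and $0<\gamma<3/5$, and assume
$$L^{-1}n^{-1/5}\le h\le Ln^{-1/5},\qquad 2\le p\le n^\gamma.\tag{2.2}$$
Put $\delta=(h^2+\sqrt{p/n})\log n$. Then $\delta/h\to0$ at a polynomial rate. A pilot is called *admissible* if
$$\|\theta-\beta_0\|+\max_i|X_i^{\mathsf T}(\theta-\beta_0)|\le\delta.\tag{2.3}$$

The pilot may depend on the sample. For fixed $p$, any root-$n$ consistent estimator is admissible with probability tending to one. For growing $p$, so is an estimator from an independent sample with error $O_p(\sqrt{p/n})$. The true vector is always admissible. We take (2.3) as a hypothesis and do not study a particular pilot.

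Positive constants $c,C$ may change from line to line. They depend only on $L,\gamma,\tau,K$ and the SCAD shape parameter, and also on $p$ where $p$ is declared fixed. All statements are for $n$ larger than a constant of the same kind.

Write $\Pi=I_p-\theta\theta^{\mathsf T}$ and decompose every vector as
$$\beta=s\theta+v,\qquad s=\theta^{\mathsf T}\beta,\quad v=\Pi\beta.$$

**Lemma 2.1** Under A1–A4 and (2.2), there are events $E_n$ with $\mathsf P(E_n)\to1$, uniformly over the laws satisfying the assumptions, on which the following holds for every admissible pilot. There are a number $\sigma\in[c,C]$ and a symmetric operator $G$ on $\theta^\perp$ with eigenvalues in $[c,C]$ such that
$$\|\Pi g-Gv\|+h^{-1}|\theta^{\mathsf T}g-\sigma h^2(s-1)|\le C(r\delta/h+r^2)\tag{2.4}$$
whenever $h\le r\le1$, $h|s-1|+\|v\|\le r$ and $g\in\partial\Phi_n(\beta)$.

Thus the curvature has order one across the pilot direction and order $h^2$ along it. The next lemma describes the points to which a penalty can shrink the estimate.

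**Lemma 2.2** In the setting of Lemma 2.1, suppose that $g\in\partial\Phi_n(\beta)$ and $g^{\mathsf T}\beta\le0$. Then $|s|\le3/2$, $\|\beta\|\le2$, and
$$\|v\|^2\le C(|s|h^2+\delta^2),\tag{2.5}$$
$$\|g\|\le C(\|v\|+\delta),\qquad v^{\mathsf T}g\ge c\|v\|^2-C\delta^2,\tag{2.6}$$
$$|\theta^{\mathsf T}g+\sigma h^2(1-s)|\le Ch\delta.\tag{2.7}$$

## §3. The Limits of Variable Selection of SIQR

The SCAD penalty has $p_\lambda(0)=0$ and derivative
$$p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\},\qquad t\ge0,$$
where $a>2$ is fixed. After division by $n$, criterion (3.3) of Lu, Li and Hu (2015) is
$$Q_n(\beta)=\Phi_n(\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|).\tag{3.1}$$
As in their linear programming algorithm, $\beta$ ranges over $R^p$.

We call $\beta$ *stationary* if some $g\in\partial\Phi_n(\beta)$ satisfies $g_j=-p'_\lambda(|\beta_j|)\mathrm{sign}(\beta_j)$ when $\beta_j\ne0$, and $|g_j|\le\lambda$ otherwise. Every local minimizer is stationary.

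The error $d(\beta,\beta_0)$ is the sine of the angle between the lines spanned by the two vectors, with $d(0,\beta_0)=1$. Rescaling the final estimate does not change it.

### 3.1 The SCAD Selection

Define
$$q=1+(p-\log_2\log n)_+,\qquad\lambda^*=h^{1-1/(2^p-1)}/\sqrt q.\tag{3.2}$$

**Theorem 3.1 (Breakdown)** Assume (2.2). There is a unit vector $\beta_0$ with positive entries, depending on $n$, with the following property. Take any law with this index vector that satisfies A1–A4. On $E_n$, for every admissible pilot and every $\lambda\ge C\lambda^*$, every stationary point of (3.1) satisfies
$$\|\beta\|\le C\delta,\qquad|\beta^{\mathsf T}\beta_0|\le C(\delta/h)\|\beta\|.$$
In particular, $d(\beta,\beta_0)=1-o(1)$. If $\gamma<3/10$, which covers fixed $p$, the only stationary point is $0$.

Such laws exist for every $\beta_0$; see Section 4. The conclusion holds even when $\theta=\beta_0$.

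The reason can be read from (2.5), if we ignore $\delta$. Deleting coefficients of total length $\Theta$ gives $\|v\|\ge|s|\Theta$, and so forces $|s|\lesssim h^2/\Theta^2$. Coefficients as large as $\lambda\Theta^2/h^2$ then fall under the threshold. Repeated squaring produces the exponent $2^p$.

The same mechanism inflates the error before the breakdown. Put
$$\psi(\lambda)=\lambda\max(1,\lambda/h)^{2^{p-1}-2}.$$

**Theorem 3.2 (Amplification)** Assume (2.2), fix $p$, and let $C\delta\le\lambda\le\lambda^*$. There is a vector $\beta_0$, depending on $n$ and $\lambda$, with the following property. For any law with this index vector satisfying A1–A4, on $E_n$ and for every admissible pilot, every stationary point has
$$d(\beta,\beta_0)\ge c\psi(\lambda).$$
If also $\lambda\ge Ch$, every stationary point deletes a coefficient of size at least $c\psi(\lambda)$.

### 3.2 Algorithm for SCAD Selection

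Lu, Li and Hu use the difference convex algorithm (DCA) of Wu and Liu (2009). It starts from $\beta^{(0)}=\theta$ and solves the linear programs
$$\beta^{(k+1)}\in\arg\min_\beta\Big[\Phi_n(\beta)+\lambda\|\beta\|_1-\sum_j\{\lambda-p'_\lambda(|\beta_j^{(k)}|)\}\mathrm{sign}(\beta_j^{(k)})\beta_j\Big].\tag{3.3}$$

**Theorem 3.3 (Sharpness)** Assume A1–A4 and (2.2), with any $\beta_0$. On $E_n$ and for every admissible pilot, the iterates (3.3) are bounded and their limit points are stationary. If $0<\lambda\le c\lambda^*$, every iterate and every limit point satisfies

(a) $d(\beta,\beta_0)\le C\sqrt h$;

(b) $d(\beta,\beta_0)\le C\{\psi(\lambda)+\delta\}$, when $p$ is fixed.

Hence $\lambda^*$ is the exact order of the threshold for uniform consistency throughout (2.2). For fixed $p$ and $C\delta\le\lambda\le c\lambda^*$, the exact worst-case rate is $\psi(\lambda)$. No other rule for choosing a stationary point improves either order.

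The loss of accuracy can, however, be avoided with the same local fits and the same penalty.

**Theorem 3.4 (Repair)** Assume A1–A4 and (2.2), and add the constraint $\theta^{\mathsf T}\beta=1$ to (3.3). On $E_n$, for every admissible pilot and every $\lambda>0$, every iterate satisfies
$$d(\beta,\beta_0)\le C(\lambda\sqrt p+\delta).$$

## §4. An Example

Consider the simulation model of Lu, Li and Hu, with its design truncated so that the index density is bounded below. Let $m_0(t)=2\exp(-3t^2)$. Let $X$ have the law $\mathrm N(0,\Sigma)$, $\Sigma_{ij}=0.5^{|i-j|}$, conditioned on $|X^{\mathsf T}\beta_0|\le1$. Let the error be independent of $X$ and normal, $\mathrm t(5)$ or Cauchy, shifted to have $\tau$-quantile zero.

The eigenvalues of $\Sigma$ lie in $[1/3,3]$. Given the index, $X$ is normal with a mean linear in the index. So A1–A4 hold with one constant $L$ for all $p$ and all $\beta_0$. Table 1 lists the thresholds given by (3.2).

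**Table 1** Order of the critical penalty

| $p$ | $2$ | $3$ | $5$ | $\log_2\log n+O(1)$ | $n^\gamma$, $0<\gamma<3/5$ |
|---|---|---|---|---|---|
| $\lambda^*$ | $n^{-2/15}$ | $n^{-6/35}$ | $n^{-6/31}$ | $n^{-1/5}$ | $n^{-1/5-\gamma/2}$ |

For $p=5$, the vector constructed for Theorem 3.1 has entries of orders
$$1,\quad h^{30/31},\quad h^{28/31},\quad h^{24/31},\quad h^{16/31}.$$
It converges to $(1,0,0,0,0)^{\mathsf T}$. Yet, with probability tending to one, no variable is selected for any $\lambda\ge Cn^{-6/31}$. For $h\le\lambda\le cn^{-6/31}$, the worst-case error has order $\lambda(\lambda/h)^{14}$.

A smaller penalty postpones the breakdown to a larger dimension. For $\lambda=n^{-\nu}$ with $1/5<\nu<1/2$, the critical dimension has order $n^{2\nu-2/5}$. At that dimension $\lambda\sqrt p\asymp h\to0$, so the constrained estimator is still uniformly consistent.

These are worst-case statements, and they do not contradict consistency at a fixed $\beta_0$. For fixed $p$ and $\lambda=O(h)$ there is no amplification. We make no claim about which penalty BIC selects.

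## Appendix

Let $U=X^{\mathsf T}\beta_0$. We use the following assumptions.

**A1** The support of $U$ is an interval $\mathcal U\subset[-L,L]$, on which its density satisfies $1/L\le f_U\le L$.

**A2** For all unit vectors $u$ and all $t\in\mathcal U$, $\mathsf E[\exp\{(u^{\mathsf T}X)^2/L^2\}|U=t]\le2$. If also $u\perp\beta_0$, then $\mathsf{Var}(u^{\mathsf T}X|U=t)\ge1/L$.

**A3** Given $X=x$, the error has a density $f(\cdot|x)$ that is bounded by $L$ and $L$-Lipschitz, with $f(0|x)\ge1/L$. The map $t\mapsto f_U(t)\mathsf E[f(0|X)(1,X^{\mathsf T})|U=t]$ is $L$-Lipschitz on $\mathcal U$.

**A4** On $\mathcal U$, the functions $m_0,m_0',m_0''$ are bounded by $L$, and $\sup|m_0'|\ge1/L$.

The errors may be heteroscedastic and need not have moments.

**Proof of Lemma 2.1**

*Step 1: the design.* Divide $\mathcal U$ into $M\asymp1/h$ equal cells of length between $h/8$ and $h/4$. Let $J_k$ be the set of $i$ with $U_i$ in cell $k$, and put $N_k=\bigcup_{|l-k|\le10}J_l$. Write $f_i=f(0|X_i)$, $m_j'=m_0'(U_j)$ and $K_1(z)=zK(z)$. Let $V_k$ denote the empirical variance over $J_k$.

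With probability tending to one, $\max_i\|X_i\|\le n$ and, for all $k$ and all unit $u$,
$$\begin{gathered}|J_k|\asymp nh,\qquad\sum_{i\in J_k}(u^{\mathsf T}X_i)^2\le Cnh,\qquad\sum_{i=1}^n|u^{\mathsf T}X_i|^3\le Cn,\\ V_k(U)\ge ch^2,\qquad V_k(u^{\mathsf T}X)\ge\{1-(u^{\mathsf T}\beta_0)^2\}/L-o(1).\end{gathered}\tag{5.1}$$
Moreover, whenever $[t-h,t+h]\subset\mathcal U$,
$$\Big\|\frac1{nh}\sum_iK_1\Big(\frac{U_i-t}h\Big)f_i\,(1,u^{\mathsf T}X_i)\Big\|\le C\Big(h+\sqrt{\frac{p\log n}{nh}}\Big)\le\frac{C\delta}h.\tag{5.2}$$

Apart from the third moment, these bounds follow from Bernstein's inequality, a $1/4$-net of the sphere with at most $9^p$ points, and a grid of polynomial size for $t$. Here we use A1, A2 and $p\log n=o(nh)$. The expectation of the sum in (5.2) is $O(h)$, by A3 and $\int K_1=0$.

For the third moment, fix $u$ and put $\xi=|u^{\mathsf T}X|$. By A2, $\mathsf P(\xi>n^{1/3})\le2e^{-cn^{2/3}}$ and
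$$\mathsf E\exp\{cn^{-1/3}\xi^3I(\xi\le n^{1/3})\}\le1+cn^{-1/3}\mathsf E(\xi^3e^{c\xi^2})\le1+Cn^{-1/3}.$$
Thus $\mathsf P(\sum_i\xi_i^3>Cn)\le3ne^{-cn^{2/3}}$. Since $p=o(n^{2/3})$, we can take a union bound over the net. The bound extends to all unit $u$ because $(\sum_i|u^{\mathsf T}X_i|^3)^{1/3}$ is a seminorm.

For an admissible pilot, put $z_{ij}=X_{ij}^{\mathsf T}\theta/h$, so that $z_{ij}=(U_i-U_j)/h+O(\delta/h)$. For $j\in J_k$ it follows that
$$\frac c{nh}I(i\in J_k)\le W_{ij}\le\frac C{nh}I(i\in N_k).\tag{5.3}$$
Define $\|w\|_h=h|\theta^{\mathsf T}w|+\|\Pi w\|$ and
$$\langle\phi_{ij}\rangle_k=\frac1{nh}\sum_{j\in J_k}\sum_iW_{ij}\phi_{ij}.$$
Since $|z_{ij}|\le1$ when $W_{ij}>0$, (5.1) and (5.3) give
$$\langle(w^{\mathsf T}X_{ij})^2\rangle_k\le C\|w\|_h^2,\qquad h\sum_k\langle|w^{\mathsf T}X_{ij}|^3\rangle_k\le C\|w\|_h^3.\tag{5.4}$$

*Step 2: the errors.* Condition on such a design, and let $F_i$ be the conditional distribution function of $y_i$. For unit vectors $\theta,u$ and $\|\beta\|\le n^2$, define
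$$\zeta_k(\theta,u,\beta)=\sup\frac1{nh}\Big|\sum_{i\in N_k}\omega_i\{\chi_i-F_i(a_0+b_0X_i^{\mathsf T}\beta)\}\Big|.$$
The supremum runs over:

- all $|a_0|,|b_0|,|t|\le n^2$;
- the three weights $\omega_i=K(z_i)$, $K_1(z_i)$ and $K(z_i)u^{\mathsf T}X_i$, where $z_i=(X_i^{\mathsf T}\theta-t)/h$;
- all $\chi_i$ between $I(y_i<a_0+b_0X_i^{\mathsf T}\beta)$ and $I(y_i\le a_0+b_0X_i^{\mathsf T}\beta)$.

We claim that, with probability tending to one,
$$\sup_{\theta,u,\beta}\ h\sum_k\zeta_k(\theta,u,\beta)^2\le C\delta^2.\tag{5.5}$$

Round all parameters to a grid of mesh $n^{-10}$. This changes the weights and the arguments of $F_i$ by at most $n^{-5}$. Treat the positive and negative parts of the weights separately, and bracket $\chi_i$ by shifting the rounded $a_0$ by $\pm n^{-4}$. Since $F_i$ is Lipschitz, the total rounding error is $O(n^{-1})$.

Allowing separate scalar parameters and weight types in each cell leaves at most $\exp\{C(p+M)\log n\}$ configurations. Fix one, and let $T_k$ be the normalized sum for cell $k$. By Hoeffding's lemma and (5.1), $T_k$ is sub-Gaussian with variance factor $C/(nh)$. Within each residue class of $k$ modulo 21, the $T_k$ are independent. Hölder's inequality gives
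$$\mathsf E\exp\Big(cnh\sum_kT_k^2\Big)\le2^M.$$
A union bound now yields $h\sum_kT_k^2\le C(p+M)\log n/n\le C\delta^2$ for all configurations. This proves (5.5). Let $E_n$ be the event on which the bounds of Steps 1 and 2 hold.

*Step 3: the local fits.* Put $e_k=\delta+\zeta_k(\theta,\theta,\theta)$. Then $h\sum_ke_k^2\le C\delta^2$, and $\max_ke_k\le C\delta/\sqrt h\to0$.

For $j\in J_k$, write the local intercept and slope as $m_0(U_j)+\alpha_1$ and $m_j'+\alpha_2/h$. When $W_{ij}>0$, the fitted value at $i$ is $m_0(U_i)+\alpha_1+\alpha_2z_{ij}+O(\delta)$. By (5.1) and (5.3),
$$\sum_iW_{ij}(\alpha_1+\alpha_2z_{ij})^2\ge c\|\alpha\|^2.$$
The error density is bounded below near zero. So, for small $\alpha$, every subgradient of the local loss at $\alpha$ has inner product with $\alpha$ at least $c\|\alpha\|^2-Ce_k\|\alpha\|$. Convexity gives
$$|\widetilde a_j-m_0(U_j)|+h|\widetilde b_j-m_j'|\le Ce_k.\tag{5.6}$$

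*Step 4: linearization.* Let $\Delta=\beta-\theta$, $\|\Delta\|_h\le r$ and $\|w\|_h\le1$. Every $g\in\partial\Phi_n(\beta)$ satisfies
$$w^{\mathsf T}g=h\sum_k\langle\widetilde b_j\,w^{\mathsf T}X_{ij}(\chi_{ij}-\tau)\rangle_k,$$
where $\chi_{ij}$ lies between $I(y_i<t_{ij})$ and $I(y_i\le t_{ij})$, and $t_{ij}=\widetilde a_j+\widetilde b_jX_{ij}^{\mathsf T}\beta$.

Write $\Pi w=\|\Pi w\|u$ with $u$ a unit vector, so that
$$w^{\mathsf T}X_{ij}=h(\theta^{\mathsf T}w)z_{ij}+\|\Pi w\|(u^{\mathsf T}X_i-u^{\mathsf T}X_j).$$
By (5.1), (5.5) and (5.6), replacing $\chi_{ij}$ by $F_i(t_{ij})$ costs at most
$$Ch\sum_k(1+e_k/h)\zeta_k(\theta,u,\beta)\le C(\delta+\delta^2/h)\le C\delta.$$

Next, (5.6) gives
$$t_{ij}=m_0(U_i)+m_j'X_{ij}^{\mathsf T}\Delta+O\{e_k(1+|X_{ij}^{\mathsf T}\Delta|/h)\}.$$
Drop the remainder here, and then replace the outer factor $\widetilde b_j$ by $m_j'$. Recall that $F_i$ is Lipschitz and $F_i(m_0(U_i))=\tau$. By (5.4) and the Cauchy–Schwarz inequality, these changes cost at most
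$$Ch\sum_k(1+e_k/h)e_k\,r/h\le Cr\delta/h.$$
Finally, linearizing $F_i$ costs $Cr^2$, by A3 and the third moment in (5.4). Therefore
$$|w^{\mathsf T}(g-S\Delta)|\le C(r\delta/h+r^2),\qquad S=\frac1n\sum_{i,j}W_{ij}(m_j')^2f_iX_{ij}X_{ij}^{\mathsf T}.\tag{5.7}$$

*Step 5: the matrix $S$.* By (5.4), $w^{\mathsf T}Sw\le C\|w\|_h^2$ for all $w$. By A4, $|m_0'|\ge c$ on at least $c/h$ cells. By (5.3), $w^{\mathsf T}Sw\ge ch\sum_kV_k(w^{\mathsf T}X)$, where the sum is over those cells. Then (5.1) and (2.3) show that $G=\Pi S\Pi$ and $\sigma=\theta^{\mathsf T}S\theta/h^2$ have the stated bounds.

For a unit vector $u$,
$$u^{\mathsf T}S\theta=\frac hn\sum_j(m_j')^2\sum_iW_{ij}z_{ij}f_i(u^{\mathsf T}X_i-u^{\mathsf T}X_j).$$
If $[U_j-h,U_j+h]\subset\mathcal U$, the inner sum is at most $C(\delta/h)(1+|u^{\mathsf T}X_j|)$ in absolute value, by (5.2) and the Lipschitz property of $K_1$. The other $j$ occupy a bounded number of cells and contribute $O(h^2)$. Hence $\|S\theta\|\le C\delta$.

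Applying (5.7) to unit vectors $w\perp\theta$ and to $w=\theta/h$ proves (2.4). □

**Proof of Lemma 2.2** Fix a constant $M_0>1$, and first suppose that $\|\beta-\theta\|_h\le M_0h$. Lemma 2.1 with $r=M_0h$ gives (2.6) and (2.7), with only the coefficients of the $\delta$ terms depending on $M_0$. Thus
$$0\ge g^{\mathsf T}\beta\ge\sigma h^2s(s-1)+c\|v\|^2-C(|s|h\delta+\delta^2).$$
Since $\delta=o(h)$, this implies $-1/2\le s\le3/2$ and $\|v\|\le C'h$, where $C'$ does not depend on $M_0$. It also implies (2.5) and $\|\beta\|\le2$.

Choose $M_0=C'+2$. Then no point with $\|\beta-\theta\|_h=M_0h$ satisfies the hypothesis of the lemma. Suppose a point with $\|\beta-\theta\|_h>M_0h$ did. Since $\|0-\theta\|_h=h$, some $t\in(0,1)$ has $\|t\beta-\theta\|_h=M_0h$. By monotonicity of subgradients, each $g_t\in\partial\Phi_n(t\beta)$ has $g_t^{\mathsf T}\beta\le g^{\mathsf T}\beta\le0$. This is a contradiction. □

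The remaining proofs are deterministic. We work on $E_n$ with an admissible pilot. Stationary points satisfy $g^{\mathsf T}\beta\le0$, so Lemma 2.2 applies to them.

**Lemma 5.1** Let $\beta$ be stationary for some $\lambda\ge\lambda_0>0$. Then
$$s^2\sum_{j:\,|s\beta_{0j}|\le\lambda_0/2}\beta_{0j}^2\le C(|s|h^2+\delta^2).\tag{5.8}$$
If $s\ne0$, put $x=3/(2|s|)\ge1$ and $x_j=3|\beta_{0j}|/\lambda_0$. Then, for a constant $C_0$,
$$\sum_{j:\,x_j\le x}x_j^2\le Ax+Bx^2,\qquad A=C_0h^2/\lambda_0^2,\quad B=C_0\delta^2/\lambda_0^2.\tag{5.9}$$

**Proof** Suppose $|s\beta_{0j}|\le\lambda_0/2$. If $\beta_j=0$ or $|\beta_j|>\lambda$, then $|s\beta_{0j}|\le|\beta_j-s\beta_{0j}|$. Otherwise $|s\beta_{0j}|\le\lambda=|g_j|$. So the left side of (5.8) is at most $\|\beta-s\beta_0\|^2+\|g\|^2$. Now use $\|\beta-s\beta_0\|\le\|v\|+2\delta$, (2.5) and (2.6). Rescaling gives (5.9). □

Say that a list of positive numbers $x_j$ *blocks* an interval if (5.9) fails at every $x$ in it. We will use the *squaring sequence*
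$$x_{l+1}=x_l^2/A_1,\qquad x_l=A_1(x_1/A_1)^{2^{l-1}},\qquad x_1>A_1>0.\tag{5.10}$$
It satisfies $x_l^2>A_1x$ for $x_l\le x<x_{l+1}$.

**Proof of Theorem 3.1** Let $\lambda_0=\Gamma\lambda^*$, where $\Gamma$ is a large constant. Then
$$A=C_0\Gamma^{-2}q\,h^{2/(2^p-1)},\qquad\lambda_0\ge h/\sqrt p.$$
We first construct a list of $N\le p-1$ numbers that blocks $[1,3/\lambda_0)$. When $p<\log^2n$, we have $\delta\le Ch^2\log n$, so $Bx\le A$ on this interval. In that case it suffices to make the sum in (5.9) exceed $2Ax$.

*Case 1: $p<\log^2n$ and $q\le16$.* Take $A_1=h^{2/(2^p-1)}\ge2A$ and $x_1=1$ in (5.10). Then
$$x_p=h^{-1+1/(2^p-1)}=\Gamma/(\sqrt q\lambda_0)\ge3/\lambda_0.$$
So $x_1,\ldots,x_{p-1}$ is the required list.

*Case 2: $p<\log^2n$ and $q>16$.* Take $A_1=q/16\ge\max(1,2A)$. Let $i_0$ be the least integer with $2^{i_0}\ge2A_1$. For $0\le i<i_0$, include $\lceil2A_12^{-i}\rceil$ copies of $2^i$. This uses at most $8A_1=q/2$ numbers and makes the sum exceed $A_1x$ on $[1,2^{i_0})$.

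Append the first $\lceil\log_2\log n\rceil$ terms of (5.10), starting from $x_1=2^{i_0}$. The next term would be at least $2^{\log n}\ge3/\lambda_0$, so the list blocks the interval. Its length is at most $q/2+\log_2\log n+1\le p-1$.

*Case 3: $p\ge\log^2n$.* For every $i\ge0$ with $2^i<3/\lambda_0$, include $\lfloor2A2^{-i}+4B\rfloor+1$ copies of $2^i$. These copies block $[2^i,2^{i+1})$. Since $A\le C_0p/\Gamma^2$ and $B\log n=A(\delta/h)^2\log n=o(p)$,
$$N\le4A+C(B+1)\log n\le p/2.$$

In each case, form the vector consisting of $p-N$ ones followed by $\lambda_0/3$ times the numbers in the list. Truncate its entries from above at the level $t\in(0,1]$ that gives it unit length, and call the result $\beta_0$. Then $t\le(p-N)^{-1/2}$.

Let $\beta$ be stationary for some $\lambda\ge\lambda_0$. Suppose $|s|t>\lambda_0/2$. Then $x=3/(2|s|)$ lies in $[1,3t/\lambda_0)$, and list entries not exceeding $x$ were not truncated. This contradicts (5.9).

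Hence $|s|t\le\lambda_0/2$, and the sum in (5.8) runs over all coordinates. It follows that $s^2\le C(|s|h^2+\delta^2)$, so $|s|\le C\delta$. By (2.5) and (2.6),
$$\|\beta\|+\|g\|\le C\delta.$$
Every nonzero coordinate satisfies $\max(|\beta_j|,|g_j|)\ge\lambda$. The number of nonzero coordinates is therefore at most
$$C\delta^2/\lambda^2\le Cp\delta^2/h^2.$$

This bound tends to zero in Cases 1 and 2, and also whenever $\gamma<3/10$. Then $\beta=0$. In Case 3, all entries of $\beta_0$ are at most $\sqrt{2/p}$. The Cauchy–Schwarz inequality on the support of $\beta$ gives $|\beta^{\mathsf T}\beta_0|\le C(\delta/h)\|\beta\|$. The existence of a stationary point is shown in the proof of Theorem 3.3. □

**Proof of Theorem 3.2** First let $\lambda\ge\Gamma h$, with $\Gamma$ large. Use Lemma 5.1 with $\lambda_0=\lambda$, and (5.10) with $A_1=2A<1$ and $x_1=1$. Put $\beta_{0,l+1}=\lambda x_l/3$ for $1\le l\le p-1$. The largest of these entries has order $\psi(\lambda)\le\sqrt h$, so $\beta_{01}>0$ can be chosen to give unit length.

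As before, $Bx\le A$ for $x\le3/\lambda$. The list therefore blocks $[1,x_{p-1})$, and every stationary point has $|s\beta_{0j}|\le\lambda/2$ for $j\ge2$. Lemma 2.2 gives
$$\|\beta-s\beta_0\|+\|g\|\le Ch<\lambda/2.$$
So $|\beta_j|<\lambda$ and $|g_j|<\lambda$, which forces $\beta_j=0$ for all $j\ge2$. Thus $d(\beta,\beta_0)\ge\beta_{0p}\ge c\psi(\lambda)$.

Now let $C\delta\le\lambda<\Gamma h$, so that $\psi(\lambda)\asymp\lambda$. Take
$$\beta_0=\big(\sqrt{1-\lambda^2/16},\ \lambda/4,\ 0,\ldots,0\big)^{\mathsf T}.$$
Suppose a stationary point has $d(\beta,\beta_0)\le\varepsilon\lambda$, for a small constant $\varepsilon$. Since $0<\|\beta\|\le2$, we get $0<|\beta_2|\le\lambda$, and hence $|g_2|=\lambda$. But $\|v\|\le2(\varepsilon\lambda+\delta)$, so (2.6) gives $\|g\|\le C(\varepsilon\lambda+\delta)<\lambda$. This is a contradiction. □

For the upper bounds, let $\beta^-=s^-\theta+v^-$ and $\beta=s\theta+v$ be consecutive iterates of (3.3). Each program is bounded below by zero and so has a solution. Its optimality conditions provide $g\in\partial\Phi_n(\beta)$ with
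$$|g_j|\le2\lambda,\qquad g_j\beta_j\le0,\qquad-g_j\beta_j^-\le|\beta_j^-|p'_\lambda(|\beta_j^-|)\le a\lambda^2I(|\beta_j^-|<a\lambda).\tag{5.11}$$
Lemma 2.2 thus applies at every step. In particular, all iterates have $\|v\|\le Ch$.

**Lemma 5.2** Put $\Lambda=\max(\lambda,h)$. There are constants $C_1\ge1$ and $0<c_1\le1$ for which the following statements hold.

(a) Let $D=\{j:|\theta_j|\le C_1h\}$, and suppose $\lambda\sqrt{1+|D|}\le c_1h$. Then every iterate has $s\ge1/2$ and $\|v\|\le C\min(h,\lambda\sqrt p+\delta)$.

(b) Let $p\le\log n$, let $D$ be a proper subset of $\{1,\ldots,p\}$, and put $\Theta=\|\theta_D\|$. Suppose that
$$|\theta_j|\ge C_1\Lambda(1+\Theta^2/h^2)\qquad\text{for all }j\notin D.\tag{5.12}$$
Then $\Theta\le\sqrt h$, and every iterate has $s\ge c/(1+\Theta^2/h^2)$ and $\|v\|\le Cs(\Theta+\delta)$.

**Proof** We argue by induction from $s=1$, $v=0$. In either case, the lower bound on $s^-$ and a large enough $C_1$ give
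$$\mathrm{sign}(\theta_j)\beta_j^-\ge s^-|\theta_j|-Ch\ge a\lambda,\qquad j\notin D.$$
By (5.11), $g_j\theta_j\ge0$ outside $D$. With (2.7), this yields
$$\sigma h^2(1-s)-Ch\delta\le-\theta^{\mathsf T}g\le-\theta_D^{\mathsf T}g_D.\tag{5.13}$$

(a) Since $s^-\theta_D=\beta_D^--v_D^-$ and $s^-\ge1/2$, (5.11) bounds the right side of (5.13) by
$$2a\lambda^2|D|+C\lambda h\sqrt{|D|}\le Cc_1h^2.$$
For small $c_1$ this gives $s\ge1/2$. Also, (2.6) gives $\|v\|\le C(\|g\|+\delta)\le C(\lambda\sqrt p+\delta)$.

(b) Since $|\theta_j|\le1$, (5.12) gives $\Theta^2\le h$. As $\delta\le Ch^2\log n$ here, we have $\delta\Theta=o(h^2)$. By (2.6), the right side of (5.13) is at most $C\Theta(\|v\|+\delta)$. If $s<0$, then $\theta^{\mathsf T}g<0$ by (2.7). Hence, for either sign of $s$,
$$c\|v\|^2-C\delta^2\le v^{\mathsf T}g\le-s\theta^{\mathsf T}g\le Cs_+\Theta(\|v\|+\delta).$$
Thus $\|v\|\le C(s_+\Theta+\delta)$. Substitution in (5.13) gives
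$$\sigma h^2(1-s)\le Cs_+\Theta^2+o(h^2).$$
It follows that $s\ge c/(1+\Theta^2/h^2)$. This $c$ does not depend on $C_1$, so the induction closes. Finally, $\delta/s\le C(\delta+\delta\Theta^2/h^2)\le C(\delta+\Theta)$. □

**Proof of Theorem 3.3** The iterates are bounded by Lemma 2.2. Up to an additive constant, the objective in (3.3) is a convex majorant $\mathcal M(\beta|\beta^{(k)})$ of $Q_n$. It touches $Q_n$ at $\beta^{(k)}$ and is continuous in both arguments. So $Q_n(\beta^{(k)})$ is nonincreasing.

Let $\bar\beta$ be a limit point. Passing to the limit in $Q_n(\beta^{(k+1)})\le\mathcal M(\beta|\beta^{(k)})$ along a subsequence shows that $\bar\beta$ minimizes $\mathcal M(\cdot|\bar\beta)$. This is stationarity.

Now order the $|\theta_j|$ as $\theta_{(1)}\le\cdots\le\theta_{(p)}$, and put
$$H_l=1+h^{-2}\sum_{i\le l}\theta_{(i)}^2,\qquad R=2C_1^2\Lambda^2/h^2.$$
Then $H_0=1$ and $H_p>h^{-2}$. Call $l\in\{0,\ldots,p-1\}$ a *gap* if $\theta_{(l+1)}\ge C_1\Lambda H_l$. At a gap, (5.12) holds with $D$ the set of the $l$ smallest coordinates. If $l$ is not a gap, then $H_{l+1}\le H_l+RH_l^2/2$, and hence
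$$RH_{l+1}\le(RH_l)^2.\tag{5.14}$$
We show that one part of Lemma 5.2 applies whenever $\lambda\le c\lambda^*$.

Suppose first that $h^{-1/(2^p-1)}\ge2C_1$. Then $p\le\log n$ and, for small $c$, $R\le h^{-2/(2^p-1)}/2$. Without a gap, (5.14) would give $H_p\le R^{2^p-1}<h^{-2}$. So a gap exists, and Lemma 5.2(b) applies.

Suppose next that $h^{-1/(2^p-1)}<2C_1$, so that $\lambda\le2cC_1h/\sqrt q$. Put $l_0=\lceil C_2q\rceil$ for a large constant $C_2\ge2$. Take $c$ small enough that $\lambda\sqrt{l_0}\le c_1h$. If fewer than $l_0$ coordinates satisfy $|\theta_j|\le C_1h$, Lemma 5.2(a) applies.

Otherwise $p\ge l_0\ge2q$, which gives $p\le2\log_2\log n$. Also $H_{l_0}\le1+C_1^2l_0$ and $R=2C_1^2$. Without a gap, (5.14) and $2^p\le2^q\log n$ would give
$$2\log(1/h)\le2^{p-l_0}\log(RH_{l_0})\le2^{-l_0/2}\log\{2C_1^2(1+C_1^2l_0)\}\log n.$$
This is false for large $C_2$. So a gap exists, and Lemma 5.2(b) applies.

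In all cases $d(\beta,\beta_0)\le\|v\|/s+\delta\le C\sqrt h$, which proves (a).

For (b), fix $p$. If $\lambda\sqrt{1+p}\le c_1h$, Lemma 5.2(a) gives the bound $C(\lambda+\delta)$. Otherwise $\Lambda\asymp\lambda$, and we use the first gap $l\le p-1$, which exists by the first case above. By (5.14),
$$\Theta^2\le h^2H_l\le h^2R^{2^{p-1}-1}\le C\psi(\lambda)^2.$$
Lemma 5.2(b) gives the result. The bounds pass to limit points because $s$ is bounded away from zero along the iteration. □

**Proof of Theorem 3.4** Every iterate has $s=1$. After the starting point, the optimality conditions give $g\in\partial\Phi_n(\beta)$ with $\|\Pi g\|\le2\lambda\sqrt p$.

Apply Lemma 2.1 with $r=\max(h,\|v\|)$. For a small constant $c_2$ and $\|v\|\le c_2$, it gives $v^{\mathsf T}g\ge\|v\|(c\|v\|-C\delta)$. By monotonicity of subgradients along rays from $\theta$, every $v\perp\theta$ satisfies
$$v^{\mathsf T}g\ge\|v\|\{c\min(\|v\|,c_2)-C\delta\}.$$
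Therefore $\min(\|v\|,c_2)\le C(\lambda\sqrt p+\delta)$. The conclusion follows from $d(\beta,\beta_0)\le\min(\|v\|,1)+\delta$. □
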